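# From Regret Matching to Nash Equilibrium: Conditional Regrets with Slow Forgetting over Mixed Actions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study players who follow the conditional regret matching rule of Hart and Mas-Colell, except that they discount the past. Each player chooses from a finite menu of mixed actions and observes the expected payoff that each would have earned. In almost every finite game, play almost surely settles on an exact Nash equilibrium, after any history, provided forgetting is slow and the menus are fine and contain the pure and equilibrium actions. If the players also have a small status quo bias, suspended for a while after each switch, then fine menus and slow forgetting suffice. Play then settles on an approximate equilibrium in every finite game and every strictly concave game. Nobody experiments: a player only switches to an action that she regrets not having chosen. We make no claim that convergence is fast.

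## 1 Introduction

People who meet repeatedly seldom compute equilibria. They look back, notice what would have worked better, and move in that direction. Whether this is enough to produce Nash equilibrium is a basic question of the theory of learning in games.

The received answer is negative. Regret matching (Hart and Mas-Colell, 2000) takes the empirical distribution of play only to the set of correlated equilibria. Uncoupled differential equations on action profiles cannot guarantee convergence to Nash equilibrium (Hart and Mas-Colell, 2003). The rules that do reach it in general games rely on search or on computing fixed points, rather than on adaptation (see Hart, 2011).

Schlag and Zapechelnyuk (2009, 2017) give a decision-theoretic reason to modify regret matching. An agent who wants to do well after every history should gradually forget the past. Their 2009 paper closes by asking how such a strategy performs in games, and it points to conditional regrets. We show that combining forgetting with conditional regrets leads to Nash equilibrium.

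In our setting each player has finitely many experts, and each expert recommends a fixed mixed action. For every pair of experts $j,k$ the player records how much she would have gained by following $k$ in the periods when she followed $j$, with older periods discounted. She switches from $j$ to $k$ with probability proportional to the positive part of this regret. She knows nothing about the payoffs of the others.

We obtain three results, all for sufficiently dense sets of experts and sufficiently slow forgetting.

- In a generic finite game, play settles on an exact Nash equilibrium if the experts include the pure and equilibrium actions (Theorem 1).
- With a small status quo bias that is suspended after each switch, neither genericity nor special experts are needed. Play settles on an approximate equilibrium in every finite game and every strictly concave game (Theorem 2).
- Both results assume that foregone expected payoffs are observed. If only realized pure actions are observed, the second rule plays an approximate equilibrium of a finite game most of the time. This requires strong inertia, long suspensions, and a bias that avoids finitely many values (Theorem 3).

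The mechanism is simple. When a player abandons an action, the regrets attached to it fade but keep their signs. She can later pass quickly through abandoned actions and retrace her own earlier moves, while the others stand still. In the long run these shortcuts open up a convex set of actions, and a product of such sets contains an equilibrium. Once an equilibrium is reached, the remaining regrets fade fast enough for play to stay there with positive probability.

Our results differ from earlier ones in three respects. The first concerns behavior. In Foster and Young (2003, 2006), Hart and Mas-Colell (2006), Germano and Lugosi (2007), Young (2009) and Fudenberg and Levine (2014), players search over actions or beliefs without evidence in their favor. In Kakade and Foster (2008) and Foster and Hart (2018), forecasts solve a fixed point problem. Here every switch is backed by a strictly positive regret.

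The second concerns the games. Better-reply rules are known to reach Nash equilibrium in special classes, such as supermodular, aggregative and potential games (Friedman and Mezzetti, 2001; Dindoš and Mezzetti, 2006; Anagnostides et al., 2025). The closest result is that of Marden, Arslan and Shamma (2007). They combine discounted unconditional regrets with inertia and obtain convergence to pure equilibria in weakly acyclic games. We need no acyclicity, and the equilibria may be mixed.

The third concerns individual performance. The rule of Theorem 1 needs no separate safeguard for use outside self-play. For a patient player it is sequentially $\varepsilon$-optimal against any Nature that does not react to her.

Section 2 gives an example and Section 3 the model. Section 4 contains the rule and the main result. Section 5 examines the ingredients of the rule, Section 6 adds the status quo bias, and Section 7 treats noisy observations. Section 8 concludes. Proofs are in the appendices.

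## 2 Motivational Example

Consider matching pennies. Describe the mixed actions of the two players by their means $x,y\in[-1,1]$, so that
$$u_1=\tfrac12(1+xy),\qquad u_2=\tfrac12(1-xy).$$
The only equilibrium is $(0,0)$. Give each player the experts $-1,-\frac12,0,\frac12,1$.

Ordinary improvements never reach the equilibrium. Only the player who is losing gains by moving to $0$. Once she is there, her opponent is indifferent and has no reason to follow.

Now let play pass through
$$(1,1),\quad(1,-1),\quad(-1,-1),\quad(-1,\tfrac12),$$
with a long stay at each profile. At the last profile player 1 is losing and regrets not playing $0$. Player 2 is winning, and she regrets only that she is not playing $1$. But when she last played $1$ she was losing, and her record for that action still favors $0$. One further period at $1$ does not erase this record. So she can move from $\frac12$ to $1$ and then to $0$, while player 1 moves to $0$.

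At $(0,0)$ no new regret arises. If the past is discounted, the old regrets decay geometrically, and the probability of never switching again is positive. If the past is averaged, they decay like $1/t$, and a player with any regret left is certain to switch eventually.

## 3 Preliminaries

There are $n$ players. Player $i$ has a nonempty compact convex set of actions $X_i$ in a Euclidean space. Let $X=\prod_iX_i$. Her payoff $u_i:X\to[0,1]$ is continuous, and it is concave in her own action. Topological terms are relative to the sets $X_i$ and their products.

The *gain* of player $i$ from action $k$ at profile $x$ is
$$g_i(k,x)=u_i(k,x_{-i})-u_i(x).$$
We say that $k$ *improves* at $x$ if this gain is positive. Player $i$ is *dissatisfied* at $x$ if she has an improvement, and *satisfied* otherwise. A profile is an *$\varepsilon$-equilibrium* if all gains are at most $\varepsilon$. A Nash equilibrium ($\varepsilon=0$) exists in every such game (Glicksberg, 1952).

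A game is *nondegenerate* if, for every player $i$, every set of players $U\ni i$ and every $x_{-U}$, the set of $x_U$ at which $i$ is dissatisfied is empty or dense. This property is preserved when the actions of some players are fixed.

By a *finite game* we mean the mixed extension of a game with finite sets of pure actions $A_i$, where $|A_i|\ge2$. We call it *generic* if two conditions hold.

**(G1)** There are finitely many equilibria. In each of them, every pure best reply has positive probability.

**(G2)** If player $l$ randomizes in an equilibrium, then every other player has a deviation that destroys $l$'s indifference among the actions in her support.

**Lemma 1** *A game is nondegenerate if each $u_i$ is either strictly concave in $x_i$ or real analytic on a neighborhood of $X$. In particular, every finite game is nondegenerate. Lebesgue almost every finite game of a given size is generic.*

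The experts of player $i$ form a finite set $E_i\subset X_i$, and $E=\prod_iE_i$. The set $E_i$ is *$\rho$-dense* if every action in $X_i$ is within distance $\rho$ of it. In period $t$ the player chooses $x_{i,t}\in E_i$. Until Section 7, she then observes $u_i(k,x_{-i,t})$ for all $k\in E_i$. Play *settles* on $x$ if $x_t=x$ for all large $t$.

## 4 Conditional Regrets with Forgetting

Fix $\alpha\in(0,1)$ and write $H=1/(1-\alpha)$. For $j,k\in E_i$ the discounted conditional regret is updated by
$$D_{i,t}(j,k)=\alpha D_{i,t-1}(j,k)+(1-\alpha)\,\mathbf 1\{x_{i,t}=j\}\,g_i(k,x_t).\tag{1}$$
A player who followed $j$ in period $t$ switches to $k\ne j$ in period $t+1$ with probability
$$\frac{[D_{i,t}(j,k)]_+}{\mu_i},\tag{2}$$
and otherwise stays with $j$. Here $\mu_i\ge|E_i|$ is a constant, so she stays with probability at least $1/|E_i|$. The players randomize independently. With the time average in place of (1), this is the rule of Hart and Mas-Colell (2000).

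A *state* consists of a profile in $E$ and regrets in $[-1,1]$. Our theorems hold from every state. They therefore hold after every history, including histories that contain mistakes.

**Theorem 1** *For every generic finite game there exist $\rho>0$ and $\alpha_0<1$ with the following property. Suppose that each $E_i$ is $\rho$-dense and contains the pure actions and the equilibrium actions of player $i$. If $\alpha\ge\alpha_0$ and all players follow (2), then from every state play almost surely settles on a Nash equilibrium.*

Exact convergence clearly requires some equilibrium to be on the menus. In a generic two-player game with rational payoffs all equilibria are rational. It then suffices to take all mixed actions whose probabilities are multiples of $1/M!$, for large $M$.

The theorem rests on two propositions. The first is a statement about games, with no dynamics in it.

Consider a sequence $x^0,\dots,x^s$ in $X$. For every action $j$ that player $i$ has used, let $x(j)$ be the last profile of the sequence at which she used it. Draw an arrow $j\to k$ if $k$ improves at $x(j)$. An action $k\in X_i$ is *accessible* to her at the end of the sequence if a chain of one or more arrows leads from $x^s_i$ to $k$.

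A *recall path* is a sequence in which, at each step, one player moves to an accessible action that she has not used before. Chains of a single arrow give ordinary improvements.

**Proposition 1** *In a nondegenerate game, from every profile there are finite recall paths that end arbitrarily close to a Nash equilibrium.*

The second proposition says that rule (2) can imitate a recall path. A *schedule* is a finite sequence of profiles in $E$, one for each period. It has *margin* $\kappa$ if, whatever the initial regrets, every switch from some $j$ to some $k$ occurs when the player's regret $D_i(j,k)$ is at least $\kappa$. A schedule with a positive margin is followed with a probability that is bounded away from zero, uniformly in the initial regrets.

**Proposition 2** *Fix a recall path $x^0,\dots,x^s$, a possibly empty set of players $U$, and for each $i\in U$ an action $z_i$ that is accessible at the end. There exist $\rho,\kappa>0$, $C<\infty$ and $\alpha_0<1$ such that the following holds.*

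*Replace each action $j$ on the path by an expert $\tilde j$ within distance $\rho$. Replace each $u_i$ by a payoff function within uniform distance $\rho$. Suppose that $z_i\in E_i$ for $i\in U$. Then for every $\alpha\ge\alpha_0$ there is a schedule from $\tilde x^0$ to $(z_U,\tilde x^s_{-U})$ with margin $\kappa$, at most $C$ switches and at most $CH$ periods. Only the members of $U$ and the players who move on the path switch in it.*

The rule also meets the objective of Schlag and Zapechelnyuk (2009) when Nature does not react.

**Proposition 3** *Fix $E_i$, $\mu_i$ and $\varepsilon>0$. For every $\alpha$ close enough to $1$ there is $\delta_0<1$ such that, for every $\delta\in[\delta_0,1)$, every state, every fixed sequence of payoff vectors $v_t\in[0,1]^{E_i}$ and every $k\in E_i$, rule (2) satisfies*
$$\mathbb E\Big[(1-\delta)\sum_{t\ge1}\delta^{t-1}\big(v_t(k)-v_t(x_{i,t})\big)\Big]\le\varepsilon .$$

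## 5 The Role of Forgetting and of Conditioning

Theorem 1 fails if the players never forget, if they forget at once, or if they do not condition. Matching pennies, which is generic, shows all three failures.

**Proposition 4** *Consider the game of Section 2, with sets of experts that contain $-1$, $0$ and $1$.*

*(a) Suppose that regrets are time averages, and that some $y_0\in E_2$ is outside the rational span of the other elements of $E_2$. If play starts at $(0,y_0)$, then almost surely it does not settle on the equilibrium.*

*(b) Let $\alpha\in[0,1)$. Suppose that a player switches to $k$ only if her unconditional regret $\sum_jD_{i,t}(j,k)$ is positive. If regrets start at zero and play starts at a profile with $xy\neq0$, then the equilibrium is never played.*

Part (b) covers rule (2) with $\alpha=0$. It also covers the unconditional strategy of Schlag and Zapechelnyuk, when a player with no positive regret keeps her action.

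Proposition 4 concerns exact equilibrium. When players move one at a time, recall can be needed even to come close.

**Proposition 5** *There are a nondegenerate three-player game, a profile and an $\varepsilon>0$ such that no sequence of ordinary unilateral improvements from that profile reaches an $\varepsilon$-equilibrium.*

## 6 The Role of Habit

A player who does not know the others' payoffs cannot be sure that her menu contains an equilibrium action. She then needs some tolerance for small regrets. We model this as a habit that takes time to form.

Fix $\tau>0$ and $\beta\in(0,1)$. Each player has a threshold $c_{i,t}\in\{0,\tau\}$, which is now part of the state. She switches from $j$ to $k$ with probability
$$\frac{[D_{i,t}(j,k)-c_{i,t}]_+}{\mu_i}.\tag{3}$$
A switch sets her threshold to $0$, and we then call her *alert*. In each period without a switch, an alert player forms a habit with probability $\beta$. Her threshold then stays at $\tau$ until her next switch. As before, she never switches without a positive regret.

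**Theorem 2** *For every nondegenerate game and every $\tau>0$ there exist $\rho>0$ and $\alpha_0<1$ with the following property. If each $E_i$ is $\rho$-dense, $\alpha\ge\alpha_0$ and all players follow (3), then from every state play almost surely settles on a $2\tau$-equilibrium.*

*For finite games, $\rho$ and $\alpha_0$ depend only on $\tau$ and on the numbers of players and pure actions.*

One rule thus works for all finite games of a given size. By Lemma 1 the theorem also applies to strictly concave games, where actions such as quantities or prices involve no mixing.

## 7 Noisy Observations

Consider a finite game in which mixed actions are not observed. In period $t$ a pure profile $a_t$ is drawn from $x_t$, and player $i$ replaces $g_i(k,x_t)$ in (1) by
$$u_i(k,a_{-i,t})-u_i(x_{i,t},a_{-i,t}).$$
An unlucky run can now dislodge an equilibrium. When forgetting is slow, however, such runs are much rarer than the schedules that restore equilibrium.

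**Theorem 3** *Take a finite game, and $\tau$ and $E$ as in Theorem 2. Suppose that no gain $g_i(k,x)$ with $k\in E_i$ and $x\in E$ equals $\tau$. Let all players follow (3) with noisy observations and $\mu_i=\mu$.*

*If $\mu$ is large enough and $\beta$ is small enough, then for every $\varepsilon>0$ there is $\alpha_1<1$ such that, for all $\alpha\ge\alpha_1$ and from every state, almost surely*
$$\limsup_{T\to\infty}\frac1T\,\#\{t\le T:\ x_t\text{ is not a }2\tau\text{-equilibrium}\}\le\varepsilon .$$

## 8 Discussion and Conclusion

*A comment on the proofs.* Using inertia to hold a profile until the past is forgotten is a device of Marden, Arslan and Shamma (2007), in the tradition of Young (1993). Choosing a profile with the largest number of dissatisfied players comes from Yongacoglu, Arslan, Pavel and Yüksel (2024). They construct paths to equilibrium on which dissatisfied players may move anywhere. Finding an equilibrium inside a product set closed under best replies is familiar from Basu and Weibull (1991). The new step is to show that conditional regrets themselves supply the required freedom of movement (Steps 2 and 3 in Appendix A.2).

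*Speed.* The schedules in our proofs have probabilities that are exponentially small in $H$. The constants $\rho$ and $\alpha_0$ come from compactness. Some slowness is unavoidable, since uncoupled procedures need time exponential in the number of players to reach equilibrium (Hart and Mansour, 2010).

*Impossibility results.* There is no conflict with Hart and Mas-Colell (2003). Our process is random, and its state contains more than the current profile.

*Open questions.* We do not know which equilibria are most likely to be selected. Nor do we know whether, in generic games, a constant threshold can replace the habit in Theorem 2.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Suppose that $u_i$ is strictly concave in $x_i$ and that $i$ is dissatisfied somewhere. Then $X_i$ is not a point and best replies are unique. An arbitrarily small change of $x_i$ therefore makes her dissatisfied.

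Suppose that $u_i$ is analytic and that, for a given $x_{-U}$, player $i$ is satisfied on a nonempty open set of $x_U$. This set meets the relative interior of $X_U$. There the derivatives of $u_i$ in the directions parallel to $X_i$ vanish. By analyticity they vanish for all $x_U$, so $i$ is always satisfied.

Condition (G1) holds for almost all games (Harsanyi, 1973). For (G2), fix supports $S_1,\dots,S_n$, players $l\ne i$ and distinct $a,a'\in S_l$. Consider the pairs $(u,x)$ such that $x$ has these supports, every player is indifferent on her support, and $l$ is indifferent between $a$ and $a'$ after every pure deviation of $i$.

The profile $x$ has $d=\sum_j(|S_j|-1)$ degrees of freedom. For fixed $x$, the conditions are linear in $u$ and have rank $d+|A_i|-1>d$. So these pairs form a semialgebraic set of smaller dimension than the space of games, and its projection onto that space is null. Finitely many such projections cover all violations of (G2). ∎

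### A.2 Proof of Proposition 1

We may assume that $x^0$ is not an equilibrium. Call a recall path *proper* if it contains no equilibrium. We construct an infinite proper path that has an equilibrium as a limit point. The proof has four steps.

**Step 1. A path that takes every recurring opportunity.** We first note the following.

**(O)** If $k$ is accessible to $i$ at the end of a proper path, then the path has proper extensions in which $i$ moves arbitrarily close to $k$.

Indeed, her accessible actions form an open set. She is dissatisfied at the current profile, so by nondegeneracy her best replies form a nowhere dense set. So do her finitely many used actions. In particular, every proper path can be extended.

List a countable base of open sets of $X\times X$, including the whole space, so that each set appears infinitely often. Go through the list. If the path built so far has a proper extension whose last step, viewed as a pair of profiles, lies in the current set, adopt that extension. This gives an infinite proper path $(x^s)$ with the following property.

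**(S)** Suppose that every initial segment has proper extensions whose last step is arbitrarily close to $(y,y')$. Then $(y,y')$ is a limit point of the steps $(x^s,x^{s+1})$.

Let $R$ be the set of limit points of $(x^s)$. It is nonempty and compact. Define
$$O_i=\{k\in X_i:\ g_i(k,y)>0\text{ for some }y\in R\},\qquad K_i=\overline{O_i}.$$
The set $O_i$ is open.

Let $k$ improve for $i$ at $y\in R$. By (O) and (S), the pair $(y,(k,y_{-i}))$ is a limit point of steps. Since $k\ne y_i$, the steps near it are made by $i$. Thus player $i$ moves infinitely often from profiles near $y$ to actions near $k$.

**Step 2. Retracing.** *Let $i$ be dissatisfied at $y\in R$, and let $k\in O_i$. Then $k$ is accessible to $i$ at every sufficiently late date at which the profile is sufficiently close to $y$.*

Let $k$ improve at $y'\in R$. By the last paragraph of Step 1, at some date $r$ player $i$ adopts an action $b$ that improves at $y$. Also, at some date $r'\ge r$ she moves away from a profile $x^{r'}$ at which $k$ improves.

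An abandoned action is never adopted again, so the arrows out of it never change. Joining the chains that justified her moves between $r$ and $r'$ gives a possibly empty chain from $b$ to $x_i^{r'}$. Append the arrow $x_i^{r'}\to k$. All these arrows remain valid after date $r'$.

If $s>r'$ and $x^s$ is close enough to $y$, then $b$ improves at $x^s$. The arrow $x_i^s\to b$ completes the chain, which proves the claim.

By (O), (S) and closedness of $R$, it follows that
$$K_i\times\{y_{-i}\}\subset R\quad\text{whenever $i$ is dissatisfied at }y\in R.\tag{4}$$

**Step 3. Convexity.** Let $i$ be dissatisfied at $y\in R$. Put $f=u_i(\cdot,y_{-i})$ and $m_y=\min_{K_i}f$. By concavity, every point other than $y_i$ on the segment from $y_i$ to an improvement is an improvement. Hence $y_i\in K_i$ and $m_y<\max_{X_i}f$.

Let $k_0\in K_i$ attain $m_y$. By (4), $(k_0,y_{-i})\in R$. So $\{f>m_y\}\subset O_i$. By concavity the closure of $\{f>m_y\}$ is $\{f\ge m_y\}$, and this set contains $K_i$. Therefore
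$$K_i=\{k\in X_i:\ u_i(k,y_{-i})\ge m_y\}.\tag{5}$$
In particular, $K_i$ is convex and contains every best reply to $y_{-i}$.

**Step 4. A product set.** Choose $x\in R$ at which the set $U$ of dissatisfied players is as large as possible. If $U$ is empty, then $x$ is an equilibrium. Otherwise let
$$F=\prod_{i\in U}K_i\times\{x_{-U}\},$$
and let $G$ be the set of points of $F$ at which all members of $U$ are dissatisfied. Then $x\in G$, and $G$ is open in $F$. It is also dense in $F$, by nondegeneracy and because each $K_i$ is the closure of an open set.

We claim that $F\subset R$. Take a product neighborhood $V\subset G$ of $x$ that is open in $F$. Changing one coordinate at a time and using (4) shows that $V\subset R$.

For $(v,y)\in V\times F$, pass from $v$ to $y$ by changing the coordinates in a fixed order. Each intermediate profile is the image of $(v,y)$ under a continuous open map into $F$. So for a dense set of pairs all intermediate profiles lie in $G$. For these pairs, (4) gives $y\in R$. Since $R$ is closed, the claim follows.

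By maximality of $U$, the players outside $U$ are satisfied on $G$. By continuity they are satisfied on all of $F$. For $i\in U$, equation (5) gives
$$\max_{K_i}u_i(\cdot,y_{-i})=\max_{X_i}u_i(\cdot,y_{-i})$$
for $y\in G$, and by continuity for all $y\in F$.

The game restricted to $F$ has compact convex action sets, so it has an equilibrium. By the preceding paragraph this is an equilibrium of the whole game. It lies in $R$. ∎

### A.3 Proof of Proposition 2

Fix a chain without repetitions for each move of the path and for each $z_i$. These chains involve finitely many strict inequalities. So there are $\eta\in(0,1)$ and $\rho>0$ such that, after the replacements, distinct actions on the path remain distinct and the gain behind each arrow is at least $\eta$. If $z_i$ now occurs earlier in its chain, we cut the chain there.

Let $L=\lceil H\ln(4/\eta)\rceil$, so that $\alpha^L\le\eta/4$. The schedule holds each profile $\tilde x^r$ for $L$ periods. Between two holds the mover runs through her chain, spending one period at each intermediate action, while the others stay. After the last hold the members of $U$ run through their chains simultaneously and stop at $z_i$. The number of switches is at most a constant $Q$. The number of periods is at most $CH$, for a constant $C\ge Q$.

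Consider an arrow $j\to k$ used by player $i$. At the end of the last hold in which she plays $j$, equation (1) gives
$$D_i(j,k)\ge(1-\alpha^L)\eta-\alpha^L\ge\eta/2 .$$
From then until the arrow is used, she plays $j$ in at most $Q$ periods. Each of them contributes at least $-(1-\alpha)$. For $\alpha\ge\frac12$ we have $\alpha^H\ge\frac14$. So when the arrow is used,
$$D_i(j,k)\ge\frac\eta2\,4^{-C}-Q(1-\alpha).$$
This is at least $\kappa=\frac\eta4\,4^{-C}$ for all $\alpha$ close enough to $1$. ∎

### A.4 Proof of Theorem 1

**Step 1. Exact landing.** *From every non-equilibrium profile there are a finite recall path, an equilibrium $x^*$ and a set of players $U$ such that, at the last profile $x^s$:*

*(i) $x_i^*$ is accessible to each $i\in U$;*

*(ii) for each $l\notin U$, the action $x_l^*$ is pure and is the unique best reply at $(x^*_U,x^s_{-U})$.*

We use the construction and notation of A.2.

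*Case $U=\emptyset$.* Every point of $R$ is an equilibrium. Take $x^*\in R$, and suppose that player $l$ randomizes in it. Along a subsequence $x^s\to x^*$, and the step into $x^s$ is made by the same player $i$.

For large $s$ we can perturb her new action slightly so that $l$ is dissatisfied after the step. If $i=l$, this follows as in (O). If $i\ne l$, then by (G2) the payoff difference between some two actions in the support of $x^*_l$ is a nonzero affine function of $i$'s action. Both actions are in the support of $x_l^s$, so it suffices to avoid the zeros of this function.

A pure best reply $a$ is then accessible to $l$, and along a further subsequence it is always the same. By (O) and (S), the profile $(a,x^*_{-l})$ is in $R$, so it is an equilibrium. By (G1), player $l$ has the same support in it as in $x^*$. This is a contradiction.

So $x^*$ is pure, and it is strict by (G1). Any $x^s$ close enough to it satisfies (ii).

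*Case $U\ne\emptyset$.* We first find an equilibrium $x^*\in F$ with $x_i^*\in O_i$ for all $i\in U$.

Suppose that $i\in U$ and $K_i\ne X_i$. For $y\in G$, the level $m_y$ in (5) lies strictly between the extreme values of the affine function $u_i(\cdot,y_{-i})$. The boundary of $K_i$ in $X_i$ therefore determines $u_i(\cdot,y_{-i})-m_y$ up to a positive factor. So a pure best reply $a_i$ at $x$ is a best reply throughout $G$, and hence throughout $F$. It belongs to $O_i$.

Fix each such player at $a_i$, and let $x^*\in F$ be an equilibrium among the remaining members of $U$. Then $x^*$ is an equilibrium of the whole game.

Now let $i\in U$ have $K_i=X_i$. If $u_i(\cdot,x^*_{-i})$ is not constant, then $x_i^*$ improves on a worst reply to $x^*_{-i}$. If it is constant, then $x_i^*$ is completely mixed by (G1). It then improves on a worst reply to $x_{-i}$, because $i$ is dissatisfied at $x$. In both cases the improvement is at a point of $F\subset R$, so $x_i^*\in O_i$.

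Next let $l\notin U$, and pick $i\in U$. Player $l$ is satisfied at $(k,x^*_{-i})$ for all $k\in K_i$, and $K_i$ has nonempty interior. By linearity she is indifferent on her support for all $k\in X_i$. By (G2) the action $x_l^*$ is pure, and by (G1) it is her unique best reply at $x^*$.

Take a late date $s$ with $x^s$ close to $x$. Step 2 of A.2 gives (i). Since $x_{-U}=x^*_{-U}$, continuity gives (ii).

**Step 2. Profiles near equilibria.** Let $N$ be the union of small disjoint open balls around the finitely many equilibria. By (G1), if $x^*$ and $(a,x^*_{-i})$ are equilibria and $a$ is pure, then $a=x_i^*$. We can therefore choose the balls so that the following holds. If a move by player $i$ to a pure action leads from the ball around $x^*$ to a point of $N$, then that action is $x_i^*$ and the point is in the same ball.

Start from any profile in $E\cap N$, and let dissatisfied players move one at a time to pure best replies. While the profile remains in $N$, nobody moves twice. So within $n+1$ moves we reach an equilibrium or leave $N$. Each move has a positive margin if it is preceded by a long enough hold.

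**Step 3. Compactness.** For each point of the compact set $X\setminus N$, take the path from Step 1 and apply Proposition 2 with $z_U=x_U^*$. Reduce its radius $\rho$ so that (ii) survives the replacements. Finitely many of the resulting balls cover $X\setminus N$. Take the smallest $\rho$ and the largest $\alpha_0$ among them.

From any profile in $E\setminus N$ we now have a schedule to $(x_U^*,\tilde x^s_{-U})$. After a further hold, each player $l\notin U$ who is not yet at $x_l^*$ has positive regret for it, by (ii). These players switch simultaneously.

Together with Step 2, this gives a schedule with a positive margin from every profile in $E$ to an equilibrium.

**Step 4. Absorption.** After $t$ further periods at an equilibrium $x^*$, all regrets $D_i(x_i^*,k)$ are at most $\alpha^t$. The probability that nobody switches again is therefore at least
$$\prod_i\prod_{t\ge0}\Big(1-\frac{|E_i|-1}{|E_i|}\,\alpha^t\Big)>0.\tag{6}$$
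Since $E$ is finite, the probability of settling on an equilibrium is at least some $p>0$ from every state. By Lévy's zero-one law, the conditional probability of this event given the history converges almost surely to its indicator. The indicator is therefore $1$ almost surely. ∎

### A.5 Proof of Proposition 3

We combine the freezing argument of Hart and Mas-Colell (2000) with the passage from past to future regrets in Schlag and Zapechelnyuk (2009). Drop the index $i$ and let $m=|E_i|\ge2$. The constants in $O(\cdot)$ depend only on $m$ and $\mu$.

Let $P_t$ be the transition matrix defined by (2). Its diagonal entries are at least $1/m$. So $P_t^w$ is a binomial mixture of the powers of a stochastic matrix. The rows of $P_t^{w+1}-P_t^w$ thus have $\ell_1$-norm at most $\theta_w$, the $\ell_1$-distance between the laws $\mathrm{Bin}(w+1,1-\frac1m)$ and $\mathrm{Bin}(w,1-\frac1m)$. Note that $\theta_w\to0$.

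Put $r_t(j,k)=\mathbf 1\{x_t=j\}(v_t(k)-v_t(j))$ and $V_t=\|[D_t]_+\|^2$. Then
$$V_t\le\alpha^2V_{t-1}+2\alpha(1-\alpha)\langle[D_{t-1}]_+,r_t\rangle+m(1-\alpha)^2 .$$

Let $t\ge w$ and $s=t-w$. Between $s$ and $t$ each regret changes by at most $2w(1-\alpha)$. So, given the history at $s$, the law of $x_t$ is within $O(w^2(1-\alpha))$ of $\pi$, the row of $P_s^w$ indexed by $x_s$. Moreover,
$$\sum_{j,k}\pi_j[D_s(j,k)]_+\big(v_t(k)-v_t(j)\big)=\mu\,\pi(P_s-I)v_t\le\mu\theta_w .$$
Hence, for $t\ge w$,
$$\mathbb EV_t\le m^2\alpha^{2(t-w)}+\zeta,\qquad\zeta=O\big(\theta_w+w^2(1-\alpha)\big).$$
Choose $w$ large. Then $\sqrt{m\zeta}\le\varepsilon/2$ for all $\alpha$ close enough to $1$.

Let $d_t=\sum_jD_t(j,k)$. We have $|d_t|\le m$, $d_t\le\sqrt{mV_t}$, and
$$v_t(k)-v_t(x_t)=d_{t-1}+\frac{d_t-d_{t-1}}{1-\alpha}.$$
The expected discounted average of the first term is at most $\varepsilon/2+o(1)$ as $\delta\to1$, uniformly in the state and the payoffs. By summation by parts, that of the second term is at most $2m(1-\delta)/(1-\alpha)$. ∎

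### A.6 Proof of Proposition 4

(a) Let $S_t$ be the sum of $y_s$ over the periods $s\le t$ in which player 1 chose $0$. The coefficient of $y_0$ in this sum is a positive integer, so $S_t\ne0$. Her regret for switching from $0$ to $\operatorname{sign}S_t$ is $|S_t|/(2t)$. While play stays at $(0,0)$, the sum $S_t$ does not change. Her switching probabilities then have an infinite sum, so every such stay ends almost surely.

(b) Let $W_t=(1-\alpha)\sum_{s\le t}\alpha^{t-s}x_sy_s$. The unconditional regrets of the two players for the action $0$ are $-W_t/2$ and $W_t/2$. So they cannot switch to $0$ together. If player 1 switches to $0$, then $W$ is negative, and it remains nonpositive while she stays there. Player 2 therefore cannot join her. The other case is symmetric. ∎

### A.7 Proof of Proposition 5

Let $X_i=[-1,1]$, with indices modulo $3$. Up to normalization, let
$$u_i(x)=-x_i\big(x_{i-1}+\phi(x_{i+1})\big),\qquad\phi(z)=\tfrac{13}{12}z-\tfrac13z^3 .$$
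The function $\phi$ is odd and strictly increasing, with $\phi(\frac12)=\frac12$ and $\phi(1)=\frac34$. Let
$$Z=\{x:\ \max_ix_i\ge\tfrac12,\ \min_ix_i\le-\tfrac12\}.$$

Suppose that $x\in Z$ and that $i$ is the only player with $x_i\ge\frac12$. Then $x_{i-1}+\phi(x_{i+1})<0$, so she improves only by raising her action. The same holds with signs reversed. Hence no unilateral improvement leaves $Z$.

Suppose that $x\in Z$ is an equilibrium. By symmetry we may assume that player 1 is the only player with $x_i\ge\frac12$. Then $x_1=1$. This forces $x_2=-1$, which forces $x_3=1$, a contradiction. Since $Z$ is compact, it contains no $\varepsilon$-equilibrium for small $\varepsilon$. ∎

### A.8 Proof of Theorem 2

Fix a set of players $W$ and a profile $x$. Apply Proposition 1 to the game among $W$, with the others fixed at $x_{-W}$. This gives a recall path from $x$ at whose end every member of $W$ has maximal gain below $\tau$.

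Apply Proposition 2 with $U=\emptyset$. Reduce its radius so that these strict inequalities survive the replacements. By compactness, finitely many of the resulting balls cover $X$ for each $W$. Take the smallest $\rho$ and the largest $\alpha_0$. Reduce $\rho$ further so that changing an action by at most $\rho$ changes payoffs by at most $\tau$.

For finite games of a given size we cover instead the compact set of pairs $(u,x)$. This is possible because Proposition 2 allows the payoffs to be perturbed. The constants then do not depend on the payoffs.

From any state we build a schedule in stages. It now also prescribes the thresholds, and margins are measured above the threshold. At the start of a stage, let $W$ be the set of alert players.

1. The members of $W$ follow the schedule just obtained, and they remain alert. At its end their gains are below $\tau$.
2. Suppose that some $l\notin W$ has an expert with gain $g>\tau$. Hold the profile for $\lceil H\ln(4/(g-\tau))\rceil$ periods, with $W$ still alert. Her regret then exceeds $\tau$ by at least $(g-\tau)/2$. She switches and becomes alert, and a new stage begins.
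3. If there is no such player, all alert players form habits and the schedule ends.

The set $W$ grows with each stage, so there are at most $n+1$ stages. Since $E$ is finite, there are constants $C$ and $\kappa>0$ such that the schedule has at most $C$ switches, at most $CH$ periods and margin $2\kappa$. They do not depend on the state, on $\alpha\ge\alpha_0$, on the $\mu_i$ or on $\beta$.

At the end all thresholds equal $\tau$, and no expert offers a gain above $\tau$. The profile is therefore a $2\tau$-equilibrium. After $t$ further periods there, each regret of a current action exceeds $\tau$ by at most $\alpha^t$. The bound (6) and Lévy's law apply as before. ∎

## Appendix B: Proof of Theorem 3

Take $C$ and $\kappa$ from A.8, and let $m=\max_i|E_i|$. Reduce $\kappa$ so that $\kappa<1$ and every gain on $E$ that is below $\tau$ is at most $\tau-2\kappa$.

Call a state *at rest* if all thresholds equal $\tau$, the gains of all experts are at most $\tau-2\kappa$, and all regrets of the current actions are at most $\tau-\kappa$. Prolonged by a hold of at least $H\ln(2/\kappa)$ periods, the schedule of A.8 ends at rest. After enlarging $C$, we may assume that it has exactly $T=\lceil CH\rceil$ periods.

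Fix a date $t_0$ and condition on the history up to it. Let $\hat D$ denote the noisy regrets. Let $D$ follow the exact recursion (1) along the realized profiles $x_t$, starting from $D_{t_0}=\hat D_{t_0}$. Each entry of $\hat D_t-D_t$ has the form
$$(1-\alpha)\sum_{t_0<s\le t}\alpha^{t-s}\xi_s,$$
where the $\xi_s$ are martingale differences bounded by $2$. By the Hoeffding–Azuma inequality, it exceeds $\kappa$ in absolute value with probability at most $2e^{-\kappa^2H/8}$.

Consider an auxiliary process in which the players act on $D$ plus the error $\hat D-D$ truncated to $[-\kappa,\kappa]$. It agrees with the true process until some error exceeds $\kappa$. In the auxiliary process, a state that is at rest with respect to $D$ remains so. From any state, the schedule is followed with probability at least
$$p=(\kappa/\mu)^C\,\beta^n\,\big[(1-m/\mu)(1-\beta)\big]^{nT}.$$

Take $\mu$ so large and $\beta$ so small that
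$$\big[(1-m/\mu)(1-\beta)\big]^{n(C+1)}\ge e^{-\kappa^2/32}.$$
Then $p\ge c\,e^{-\kappa^2H/32}$, where $c>0$ does not depend on $H$.

Let $M=\lceil e^{\kappa^2H/16}\rceil$. In the true process, the conditional probability that $x_{t_0+MT}$ is not a $2\tau$-equilibrium is at most
$$(1-p)^M+2nm^2MT\,e^{-\kappa^2H/8}.$$
This tends to zero as $H\to\infty$, so it is at most $\varepsilon$ for all $\alpha\ge\alpha_1$. The bound holds for every $t_0$ and every history. The strong law for bounded martingale differences, applied to each residue class of dates modulo $MT$, completes the proof. ∎
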